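# Fast exact proximal mappings and generalized Jacobians for exclusive lasso models with overlapping groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exclusive lasso regularizer makes the features of a group compete with each other. For disjoint groups on $n$ features, Lin, Sun, Toh and Yuan computed its proximal mapping in $O(n\log n)$ operations, derived an HS-Jacobian, and built on these results a dual Newton based preconditioned proximal point algorithm (PPDNA). In this paper, we let the groups overlap. For hierarchies of arbitrary depth, where the best exact bound known to us is $O(n^2)$, we compute the proximal mapping exactly in $O(n\log\log n)$ expected operations, and deterministically in $O(n+l\log^5 n)$ operations for $l$ groups. For the larger class of $\gamma$-acyclic families, we obtain a deterministic $O(n\log n)$ bound. For every family of groups, we determine the B-subdifferential of the proximal mapping and extend the convergence guarantees of PPDNA.

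## 1 Introduction

A sparse model is easier to interpret when the selected features respect a known structure. The exclusive lasso [10, 22] encodes one such structure: features in the same group compete, so the selection spreads over the groups. In practice, groups are often not disjoint. Stocks, for example, are classified into sectors, industries and sub-industries, and a tracking portfolio should be diversified at every level. Overlapping groups were already allowed by Kong et al. [9].

Let $\mathcal G$ be a family of $l$ distinct nonempty sets with union $\{1,\dots,n\}$. Given $w\in\mathbb R^n_{++}$ and parameters $\lambda_g>0$, we study the regularizer
$$p(x):=\sum_{g\in\mathcal G}\lambda_g\|w_g\circ x_g\|_1^2.\tag{1}$$
The family is *laminar*, or a hierarchy, if any two groups are disjoint or nested. The $\gamma$-acyclic families, defined in Section 4.1, include the laminar ones and also chains in which only consecutive groups overlap.

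When $\mathcal G$ is a partition, Lin, Sun, Toh and Yuan [13, Propositions 4 and 5] proved a formula for $\mathrm{Prox}_p$ that goes back to Kowalski [10] and costs $O(n\log n)$ operations. They also derived an HS-Jacobian [13, Theorem 3] as a substitute for the B-subdifferential. These two results underlie PPDNA, and the later version [14] still assumes a partition. In that case, sorting can be replaced by a linear-time median search as in Brucker [4].

With overlaps, the proximal problem is a separable quadratic program with a $0,\pm1$ constraint matrix. It is therefore solvable in polynomially many operations by a recent theorem of Cui, Li and Miao [5]. For series-parallel and laminar structure, the algorithms of Tamir [21] and of Moriguchi, Shioura and Tsuchimura [17] take $O(n^2)$ operations. Bounds of order $n\log n$ are known for one level of penalized groups under a budget constraint [19], and for trees whose groups carry upper bounds instead of penalties [8]. In a penalized hierarchy, each group has its own threshold, which depends on the mass of the other groups. Thus the input contains no list of ratios that could simply be sorted or searched.

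This paper makes three contributions.

1. For laminar families of any depth, we compute $\mathrm{Prox}_p$ exactly in $O(n\log\log n)$ expected operations, which is below the cost of sorting. A deterministic variant is linear, hence optimal, whenever $l\le n/\log^5n$. For $\gamma$-acyclic families, we need $O(n\log n)$ operations (Theorem 3).
2. For arbitrary families, we give an exact formula for the B-subdifferential of $\mathrm{Prox}_p$. For $\gamma$-acyclic families, each of its elements can be applied to a vector in $O(n)$ operations (Theorem 4).
3. We deduce that PPDNA keeps its convergence guarantees under arbitrary overlaps (Theorems 1 and 2). This part follows the arguments of [12, 13, 14].

The main new idea is to run many median searches at once and to let a discrete maximum principle decide which one advances. The other tools are classical: prune and search [1, 15], heavy paths [20], dynamic convex hulls [18], and the decomposition of a tree into polylogarithmic blocks. Section 4.1 adds monotone curves as in [16, 21] and merges them as in [3], an approach that Booth and Tarjan [2] used for linear costs. An exact B-subdifferential for a different regularizer is derived in [11].

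Sections 2 and 3 describe the outer and inner iterations of PPDNA for (1). Section 4 contains the main results, and Section 5 concludes. Two data structure lemmas are proved in the appendices.

**Notations and preliminaries:** We write $x^+=\max\{x,0\}$, and $\circ$ is the entrywise product. The point $\mathrm{Prox}_p(a)$ minimizes $p(x)+\frac12\|x-a\|^2$. The B-subdifferential $\partial_BF(a)$ consists of the limits of $F'(a^j)$ along points of differentiability $a^j\to a$. Arithmetic operations, comparisons, memory accesses and uniform random choices have unit cost. We assume that the inclusion forest of a laminar family, or the reduction order of a $\gamma$-acyclic one, is given. It depends only on $\mathcal G$ and can be found once in $O(\sum_g|g|)$ time, by scanning the groups in order of size or by [6], respectively.

## 2 A preconditioned proximal point algorithm for overlapping groups

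Consider the model
$$\min_{x\in\mathbb R^n}\ \{f(x):=h(Ax)-\langle c,x\rangle+p(x)\},\tag{2}$$
where $A\in\mathbb R^{m\times n}$. The loss $h$ is either $\frac12\|y-b\|^2$, or $\sum_i\log(1+e^{-b_iy_i})$ with $b\in\{\pm1\}^m$. Let $\Omega$ be the solution set.

Put $\mathcal M=I+\tau A^TA$, where $\tau\ge0$, and $\tau>0$ in the logistic case. For positive nondecreasing $\sigma_k$, the outer iteration is
$$x^{k+1}\approx\mathcal P_k(x^k):=\arg\min_x\Big\{f(x)+\frac1{2\sigma_k}\|x-x^k\|_{\mathcal M}^2\Big\}.\tag{3}$$
We require $\|x^{k+1}-\mathcal P_k(x^k)\|_{\mathcal M}\le\min\{\epsilon_k,\delta_k\|x^{k+1}-x^k\|_{\mathcal M}\}$, with summable $\epsilon_k\ge0$ and $\delta_k\in[0,1)$.

**Proposition 1.** *For every $\mathcal G$, the set $\Omega$ is nonempty and compact, and there is $\kappa>0$ such that*
$$\mathrm{dist}(x,\Omega)\le\kappa\,\mathrm{dist}(0,\partial f(x))\quad\text{for all }x\in\mathbb R^n.\tag{4}$$

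*Proof.* The groups cover all features, so $p(x)\ge\beta\|x\|^2$ for some $\beta>0$. As $h\ge0$, the set $\Omega$ is nonempty and compact. Moreover, for some $r>0$ we have $f(x)-\min f\ge\frac\beta2\mathrm{dist}(x,\Omega)^2$ whenever $\mathrm{dist}(x,\Omega)\ge r$. By convexity, (4) holds at these points with constant $2/\beta$.

By [14, Proposition 2.3], an inequality (4) holds on $\{x:\mathrm{dist}(x,\Omega)\le r\}$ if $\Omega$ is nonempty and compact, $h$ is $C^2$ and strongly convex on compact convex sets, and $p$ is convex and piecewise linear-quadratic. This applies because (1) is quadratic on each orthant. ∎

**Theorem 1.** *For every $\mathcal G$, the sequence $\{x^k\}$ converges to a point of $\Omega$. With $\zeta=\lambda_{\max}(\mathcal M)$ and the constant $\kappa$ of (4), which does not depend on $x^0$,*
$$\mathrm{dist}_{\mathcal M}(x^{k+1},\Omega)\le\frac1{1-\delta_k}\Big(\delta_k+\frac{(1+\delta_k)\kappa\zeta}{\sqrt{\sigma_k^2+\kappa^2\zeta^2}}\Big)\mathrm{dist}_{\mathcal M}(x^k,\Omega).$$

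*Proof.* These conclusions are proved in [12, Theorems 2.3 and 2.5], see also [14, Theorem 2.1], when $\Omega\neq\emptyset$ and (4) holds within distance $\sum_k\epsilon_k+\mathrm{dist}_{\mathcal M}(x^0,\Omega)$ of $\Omega$. Apply Proposition 1. ∎

## 3 A dual Newton algorithm for the subproblem

Fix $k$, and write $\sigma=\sigma_k$, $\tilde h(y)=h(y)+\frac\tau{2\sigma}\|y-Ax^k\|^2$ and $a(u)=x^k+\sigma c-\sigma A^Tu$. The dual of (3) amounts to minimizing
$$\psi(u)=\tilde h^*(u)+\tfrac1\sigma\big(\tfrac12\|\cdot\|^2+\sigma p\big)^*(a(u)),\qquad \nabla\psi(u)=\nabla\tilde h^*(u)-A\,\mathrm{Prox}_{\sigma p}(a(u)).$$
The function $\tilde h$ is separable. Its components have second derivatives in a compact subset of $(0,\infty)$ and bounded third derivatives, and hence so do those of $\tilde h^*$. Thus $\psi$ is strongly convex with a Lipschitz gradient. Its minimizer $\bar u$ gives $\mathcal P_k(x^k)=\mathrm{Prox}_{\sigma p}(a(\bar u))$.

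A Newton step at $u$ selects $J\in\partial_B\mathrm{Prox}_{\sigma p}(a(u))$ and solves
$$Vd=-\nabla\psi(u),\qquad V=\nabla^2\tilde h^*(u)+\sigma AJA^T.\tag{5}$$
It then backtracks from the unit step by Armijo's rule, with a parameter in $(0,\frac12)$.

**Theorem 2.** *For every $\mathcal G$, the Newton iterates converge to $\bar u$ Q-quadratically. For the least squares loss, they reach $\bar u$ in finitely many steps.*

*Proof.* By Theorem 4 below, $0\preceq J\preceq I$. The eigenvalues of $V$ therefore stay in a compact subset of $(0,\infty)$, and the standard Armijo argument gives convergence.

Let $\Delta=u-\bar u$ be small. By Theorem 4(2), $\mathrm{Prox}_{\sigma p}$ agrees with $J$ on the segment $[a(\bar u),a(u)]$. Hence $\nabla\psi(\bar u+\nu\Delta)=\nu V\Delta+O(\|\Delta\|^2)$ for $0\le\nu\le1$, and $d=-\Delta+O(\|\Delta\|^2)$. Both remainders vanish for least squares. It follows that
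$$\psi(u+d)-\psi(u)=-\tfrac12\langle\Delta,V\Delta\rangle+O(\|\Delta\|^3),\qquad\langle\nabla\psi(u),d\rangle=-\langle\Delta,V\Delta\rangle+O(\|\Delta\|^3).$$
So the unit step is accepted, and both claims follow. ∎

**Remark 1.** For $\gamma$-acyclic families, Theorems 3 and 4 let us form and solve (5) in $O(n\log n+mn+m^2|S|+m^3)$ operations, given the derivatives of $\tilde h^*$. Here $S$ indexes the nonzero rows of $J$. The second-order sparsity exploited in [13] is thus preserved.

## 4 The proximal mapping and its generalized Jacobian

Since $\sigma p$ is again of the form (1), we take $\sigma=1$. Fix $a\in\mathbb R^n$ and put $\alpha_i=|a_i|/w_i$. Let $w^g\in\mathbb R^n$ agree with $w$ on $g$ and vanish elsewhere, and let $Q=I+2\sum_g\lambda_gw^g(w^g)^T$.

**Proposition 2.** *The system*
$$z_i=w_i^2(\alpha_i-t_i)^+,\qquad t_i=\sum_{g\ni i}2\lambda_g\sum_{j\in g}z_j\qquad(i=1,\dots,n)\tag{6}$$
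*has a unique solution, and $\mathrm{Prox}_p(a)_i=\mathrm{sign}(a_i)z_i/w_i$.*

*Proof.* We have $p(y)+\frac12\|y\|^2-\langle a,y\rangle\ge\frac12\langle|y|,Q|y|\rangle-\langle|a|,|y|\rangle$, with equality when $y\circ a\ge0$. So $\mathrm{Prox}_p(a)=\mathrm{sign}(a)\circ x$, where $x$ is the unique minimizer of $\frac12\langle x,Qx\rangle-\langle|a|,x\rangle$ over $x\ge0$. The KKT conditions read $x=(|a|-(Q-I)x)^+$, which is (6) for $z=w\circ x$. ∎

**Theorem 3.** *For all $a$, $w$ and $(\lambda_g)$, the solution of (6), and hence $\mathrm{Prox}_p(a)$, can be computed exactly*

1. *in $O(n\log n)$ operations, deterministically, if $\mathcal G$ is $\gamma$-acyclic;*
2. *in $O(n+l\log^5n)$ operations, deterministically, if $\mathcal G$ is laminar;*
3. *in $O(n\log\log n)$ expected operations if $\mathcal G$ is laminar.*

*The implied constants are absolute.*

### 4.1 The proximal mapping for $\gamma$-acyclic families

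The *incidence graph* joins each feature to the groups containing it. The family is *$\gamma$-acyclic* [7] if this graph can be emptied by repeatedly deleting an isolated vertex, a vertex of degree one, or a *twin*, that is, a vertex with the same nonempty neighborhood as another vertex. A laminar family qualifies: the features of a minimal group are twins, and once only one of them is left, the group has degree one.

Such a family has $l\le2n$. Indeed, consider the number of distinct groups of size at least two during the reduction. Deleting a group leaves it unchanged, and deleting a feature lowers it by at most one.

A *curve* is a polygonal line through listed points $P_1\le\dots\le P_k$ of $\mathbb R^2$, with $k\ge1$, together with rays $P_1-\mathbb R_+d^-$ and $P_k+\mathbb R_+d^+$, where $0\ne d^\pm\ge0$. The *vertical sum* of two curves is
$$\{(\xi,\eta+\eta'):(\xi,\eta)\in\Gamma,\ (\xi,\eta')\in\Gamma'\}.$$
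The *horizontal sum* is defined with the coordinates exchanged. The next lemma is proved in Appendix A.

**Lemma 1.** *Consider a formula that combines curves by vertical and horizontal sums, where each operand may first be mapped by $(\xi,\eta)\mapsto\pm(\eta,\xi)$. Suppose that the input curves have $k$ listed points in total and that no sum is empty. Then the result is a curve with at most $k$ listed points, and it can be computed in $O(k\log(k+1))$ operations. Within the same bound, a point of the result can be traced back to points of the input curves that produce it.*

*Proof of Theorem 3(1).* Give each vertex $v$ of the incidence graph a variable $y_v$. Define a skew-symmetric matrix $K$ by $(Ky)_i=-\sum_{g\ni i}y_g$ and $(Ky)_g=\sum_{i\in g}y_i$. With $y_i=z_i$, system (6) becomes
$$(y_v,(Ky)_v)\in\Gamma_v\quad\text{for all }v,\tag{7}$$
where $\Gamma_i=\{(w_i^2(\alpha_i+\eta)^+,\eta):\eta\in\mathbb R\}$ and $\Gamma_g=\{(2\lambda_g\eta,\eta):\eta\in\mathbb R\}$. Each of these is a curve with one listed point. When a vertex $u$ is deleted, we remove its row and column from $K$ and proceed as follows.

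- If $u$ is a twin of $v$, then $(Ky)_u=(Ky)_v$, and the other conditions involve only $y_u+y_v$. This sum becomes the new $y_v$, and $\Gamma_v$ is replaced by its horizontal sum with $\Gamma_u$.
- If $v$ is the only neighbor of $u$, put $\varepsilon=K_{uv}=\pm1$. Then $(Ky)_u=\varepsilon y_v$, and the deletion adds $\varepsilon y_u$ to $(Ky)_v$. We replace $\Gamma_v$ by its vertical sum with $\{\varepsilon(\eta,\xi):(\xi,\eta)\in\Gamma_u\}$.
- If $u$ is isolated, we choose any point $(y_u,0)\in\Gamma_u$.

In each case, a solution of (7) gives a solution of the reduced system. Since (6) is solvable, no sum is empty and the points in the third case exist. Conversely, a solution of the reduced system lifts by splitting its point on the new curve into points on the two summands. The pairs at all other vertices stay the same. Lemma 1 therefore yields a solution in $O((n+l)\log(n+l))$ operations. ∎

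**Remark 2.** Consider a two-terminal series-parallel network with capacities and convex piecewise quadratic arc costs, with $k$ pieces in total. The subdifferentials of the costs are curves. Series and parallel composition are their vertical and horizontal sums. So Lemma 1 finds an optimal flow of a given value, if one exists, in $O(k\log k)$ operations. This improves the quadratic bound of [21] for continuous flows.

### 4.2 The proximal mapping for laminar families

The trees of the inclusion forest are independent, so we consider a single tree. Its nodes are the groups. Let $\pi(v)$ be the parent of $v$, and put $\gamma_v=2\lambda_v$. Quantities indexed by the parent of the root are zero.

A *hinge* is a function $t\mapsto\omega(\alpha-t)^+$ with $\omega>0$. Attach the hinge $w_i^2(\alpha_i-t)^+$ to the smallest group containing $i$, and let $Z_v$ be the sum of the hinges at $v$. Then (6) becomes
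$$s_v=Z_v(t_v)+\sum_{\pi(u)=v}s_u,\qquad t_v=t_{\pi(v)}+\gamma_vs_v.\tag{8}$$
Equivalently, $Lt=Z(t)$, where the symmetric matrix $L$ is given by $\langle t,Lt\rangle=\sum_v(t_v-t_{\pi(v)})^2/\gamma_v$. This matrix is positive definite, has nonpositive off-diagonal entries, and satisfies $L\mathbf 1\ge0$. Hence, for diagonal $D\ge0$, every principal submatrix of $L+D$ has an entrywise nonnegative inverse.

From now on, $Z_v$ may be any sum of hinges and a nonincreasing affine function, with $O(n)$ nodes and hinges in total. The solution $t^*$ exists and is unique, because $Lt-Z(t)$ is the gradient of a strongly convex function.

A *query* is a pair $(v,k)$ with $k\in\mathbb R$. An *answer* is a true statement "$t^*_v\ge k$" or "$t^*_v\le k$". Once we know on which side of a hinge's breakpoint $t^*_v$ lies, we *settle* the hinge by replacing it with the corresponding affine branch. This does not change $t^*$. When all hinges are settled, (8) is linear and is solved in $O(n)$ operations by eliminating leaves.

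**Lemma 2.** *Let $k=(k_v)$ be any vector, let $r=L^{-1}Z(k)-k$, and suppose that $|r_v|=\|r\|_\infty$. If $r_v\ge0$, then $t_v^*\ge k_v$. If $r_v\le0$, then $t_v^*\le k_v$.*

*Proof.* By monotonicity, $Z(k)-Z(t^*)=D(t^*-k)$ for a diagonal $D\ge0$. The vector $\phi=r+k-t^*$ satisfies $L\phi=D(r-\phi)$. With $\rho=\|r\|_\infty$, we get
$$(L+D)(\rho\mathbf 1\pm\phi)=\rho L\mathbf 1+D(\rho\mathbf 1\pm r)\ge0.$$
So $\|\phi\|_\infty\le\rho$, and the claim follows from $t^*_v-k_v=r_v-\phi_v$. ∎

We cannot choose the node at which Lemma 2 gives an answer. We will therefore keep many useful queries pending, and arrange for the largest residual to occur at one of them.

Join each non-leaf node to one child with a largest subtree, and call its other children *light*. This splits the tree into *paths*, one for each leaf. The route from any node to the root meets $O(\log n)$ paths. Cut the paths into *blocks* of consecutive nodes, so that each node with a light child is a block by itself.

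The *state* of $v$ is the pair $(t_{\pi(v)},s_v)$. If $v$ has no light child, (8) says that its state is obtained from the state of its child by the bijection
$$\Phi_v(t,s)=\big(t-\gamma_v(s+Z_v(t)),\ s+Z_v(t)\big),\qquad\Phi_v^{-1}(t,s)=\big(t+\gamma_vs,\ s-Z_v(t+\gamma_vs)\big).$$
A leaf is given a fictitious child, at which the solution has $s=0$. A *trajectory* is a sequence of consecutive states related by these maps.

Fix a query $(v,k)$ and let $\xi\in\mathbb R$ vary. Since each $Z_u$ is nonincreasing, induction gives two facts.

- **(M+)** On the upward trajectory from the state $(k-\gamma_v\xi,\xi)$ at $v$, each $s$ is an increasing bijection of $\xi$, and each $t_u$ with $u$ above $v$ is a decreasing bijection of $\xi$.
- **(M−)** On the downward trajectory from the state $(k,\xi)$ at the next node below $v$, each $s$, and each $t_u$ with $u$ below $v$, is an increasing bijection of $\xi$.

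Let $T^+(\xi)$ and $T^-(\xi)$ be the states with which these trajectories leave the block of $v$. They are piecewise affine in $\xi$, and each hinge contributes at most one breakpoint. The *tables* of the query are the value $Z_v(k)$ and the sorted arrays of the pieces of $T^\pm$.

**Lemma 3.** *The $q$ hinges of a block with $q'$ nodes can be settled by $O(\log(q+1))$ successive queries at its nodes. Choosing the queries, computing their tables and using the answers takes $O(q+1)$ operations, deterministically, if $q'=1$. In general it takes $O(q'+q\log(q+1))$ expected operations.*

*Proof.* For a single node, $T^\pm$ are affine. We query the median of the unsettled breakpoints, found by [1], and each answer settles at least half of them.

In general, we keep a list of the nodes with unsettled hinges, and compose the affine maps $\Phi_u$ in each gap of this list. To compute a table, we store the polygonal line $\xi\mapsto(\xi,t,s)$ in a tagged tree as in Appendix A and move through the list. By (M±), passing a hinge requires one search and insertion, followed by an affine map on one side of the new point. All other steps apply an affine map to the whole line. So a table costs $O(q\log(q+1))$, where $q$ now counts the unsettled hinges. It suffices to settle $q/32$ of them with at most three queries and this much expected work.

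Choose a listed node $v$ with at most $q/2$ hinges strictly on either side. If $v$ carries at least $q/4$ hinges, query their median. Otherwise, the sets $H^-$ and $H^+$ of hinges below and above $v$ each have at least $q/4$ elements.

Pick $i\in H^-$ and $j\in H^+$ independently and uniformly. By (M−), exactly one trajectory $\hat t$ on the block takes the breakpoints of $i$ and $j$ as values at their nodes. The table procedure, run from $j$ to $i$, finds it. For fixed $j$, order $H^-$ by the value of $\xi$ at which each breakpoint is reached, breaking ties arbitrarily. The rank of $i$ is uniform. The hinges up to $i$ satisfy $\alpha\le\hat t$ at their nodes, and those from $i$ on satisfy $\alpha\ge\hat t$. So with probability at least $3/4$, each inequality holds for at least $|H^-|/8$ hinges of $H^-$. By (M+), the same is true for $H^+$. We repeat until both events occur, which takes at most two trials in expectation.

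Now query the values of $\hat t$ at the lowest listed node, at $v$, and at the highest listed node. Two of the answers agree, say $t^*\ge\hat t$ at both nodes. At the nodes strictly between them, $(L+D)(t^*-\hat t)$ vanishes for some diagonal $D\ge0$. Inverse nonnegativity gives $t^*\ge\hat t$ on this whole stretch, which contains all of $H^-$ or all of $H^+$. This settles at least $q/32$ hinges. The other sign is symmetric. ∎

The next lemma is proved in Appendix B.

**Lemma 4.** *Fix $\gamma_1,\dots,\gamma_\ell>0$. Let $\mu_j\in\mathbb R$ and $\beta_j\in\mathbb R\cup\{-\infty\}$ start at $0$ and $-\infty$, respectively. After $O(\ell)$ operations, the value*
$$\max_j\Big\{\beta_j+\sum_{i\le j}\gamma_i(\mu_i+\dots+\mu_\ell)\Big\}$$
*and a maximizer can be maintained in $O(\log^3(\ell+1))$ operations per change of one entry.*

Call a block *open* if it has an unsettled hinge. Each open block has one pending query from Lemma 3. When that query is answered, the block poses its next query or closes.

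**Lemma 5.** *Suppose that there are $N$ blocks. After $O(n+N\log^4n)$ initial operations, we can repeatedly answer some pending query, at a cost of $O(\log^4n)$ operations per answer in addition to the work in Lemma 3.*

*Proof.* **Step 1: the test vector.** Call a block *pinned* if it is open or its node has a light child. If a path has no pinned block, all its maps $\Phi_v$ are affine. Their composition sends the line $\{s=0\}$ to the graph of a nonincreasing affine function, which expresses $s_u$ at the top node $u$ in terms of $t_{\pi(u)}$. We add this function to $Z_{\pi(u)}$ and delete the path; if $u$ is the root, we are done. The deletion preserves $t^*$ on the remaining nodes, and $L$ will always refer to the remaining tree. So we may assume that every path has a pinned block.

We define a vector $k$ path by path, from the bottom up. In this proof, $s_v$ denotes the sum of $Z_u(k_u)$ over the subtree of $v$, and $\bar k_v=k_v-\gamma_vs_v$.

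Each pinned block has one *pin*. In an open block, it is the node $v$ of the pending query, and $k_v$ is the queried value. Otherwise, it is the only node $v$ of the block, and we put $k_v=\bar k_u$ for one light child $u$. The other nodes have no light children, and we read their values from the following trajectories:

- (i) between consecutive pins, the one taking the two prescribed values;
- (ii) below the lowest pin, the one taking the prescribed value and having $s=0$ below the leaf;
- (iii) above the highest pin $v$, the one starting from the state $(\bar k_v,s_v)$.

The vector $k$ is not stored explicitly. We keep the pinned blocks of each path in a linked list, with the composed affine map $\Psi$ of each gap, including the two end gaps.

Case (i) is the equation $\Psi(T^+(\xi))=T^-(\xi')$, with the tables of the lower and upper pin, respectively. By (M±), the two sides describe $t$ as a decreasing bijection of $s$ and as a nondecreasing function of $s$. So there is a unique solution, and nested binary searches find it in $O(\log^2n)$ operations. In case (ii), the left side is replaced by the graph of a nonincreasing affine function $s(t)$, with the same conclusion. In case (iii), the state $(\bar k_u,s_u)$ of the top node is $\Psi(T^+(s_v))$.

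**Step 2: the largest residual occurs at a pending query.** Let $r$ be as in Lemma 2, and put $\hat s_v=(k_v-k_{\pi(v)})/\gamma_v$. The vector $L^{-1}Z(k)$ increases by $\gamma_vs_v$ from $\pi(v)$ to $v$. Therefore
$$r_v-r_{\pi(v)}=\gamma_v(s_v-\hat s_v)=k_{\pi(v)}-\bar k_v.\tag{9}$$

Number the nodes of a path $1,\dots,\ell$ from the top. Put $e_j=s_j-\hat s_j$ for $2\le j\le\ell$, put $e_1=e_{\ell+1}=\hat s_{\ell+1}=0$, and let $\mu_j=e_j-e_{j+1}$. By (iii), $e_j=0$ at and above the highest pin. Below it,
$$\mu_j=Z_j(k_j)+\sum_{u\text{ light child of }j}s_u+\hat s_{j+1}-\hat s_j.\tag{10}$$
The numbers $\hat s_j$ are the $s$-components of the trajectories. So (10) vanishes unless $j$ is a pin.

Thus $e_j$ is constant between consecutive pins and is zero below the lowest pin. By (9), $r$ is monotone between consecutive pins and constant beyond the extreme pins. At a pin without a query, (9) gives $r_v=r_u$ for the chosen light child $u$. By induction from the bottom up, every $r_v$ lies between the smallest and largest residuals at pending queries. So Lemma 2 answers a pending query of largest absolute residual.

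**Step 3: maintaining that query.** We maintain the largest residual; the smallest is symmetric. The path with top node $u$ reports $\bar k_u$, $s_u$ and
$$R_u=\max\{r_v-r_u: v\text{ has a pending query and lies in the subtree of }u\}-\bar k_u,$$
together with a maximizer. By (9), $R_u$ is the required maximum when $u$ is the root. Each node keeps the sum of the $s_u$ and a heap of the $R_u$ over its light children. It stores the affine part of its function $Z$ separately from the hinges.

On a path, we store (10) at all pins but the highest, and also the sum of these values. At the highest pin $j$,
$$\mu_j=-\sum_{i>j}\mu_i,\qquad s_j=Z_j(k_j)+\sum_{u\text{ light child of }j}s_u+\hat s_{j+1}-\mu_j,$$
and (iii) then gives $(\bar k_1,s_1)$.

Let $\beta_j$ be the maximum of the numbers $k_j+R_u$ over the light children $u$ of $j$, together with $0$ if a query is pending at $j$. An empty maximum is $-\infty$. By (9),
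$$R_1+\bar k_1=\max_j\Big\{\beta_j+\sum_{i\le j}\gamma_i(\mu_i+\dots+\mu_\ell)\Big\},$$
which Lemma 4 maintains.

Suppose that the data of one block change. If it loses its pin, its map is now affine, and we compose it with the two adjacent gap maps. In any case, only the trajectories adjacent to this block and the trajectory (iii) change. Hence $\mu_j$ and $\beta_j$ change only at its old and new pins, at the two neighboring pins, and at the highest pin. The path is therefore updated, or deleted, in $O(\log^3n)$ operations.

This affects one block of the parent path, and we continue through $O(\log n)$ paths to the root. For initialization, we compose the gap maps in $O(n)$ operations and process the paths from the bottom up, with $O(1)$ searches and entry changes per block. ∎

*Proof of Theorem 3(2) and (3).* For (2), make every node a block. By Lemma 3, there are $O(l\log n)$ queries and $O(n)$ further operations. Lemma 5 gives the bound.

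For (3), put $B=\lceil\log_2^5(n+1)\rceil$. A tree with at most $B$ features is solved by part (1). In a larger tree, consider each maximal group $u$ with $|u|\le B$. Within its subtree, (8) determines $s_u$ as a function of $t_{\pi(u)}$. This function is built from hinges by additions and by the shears $(t,s)\mapsto(t-\gamma_vs,s)$ of graphs. In the coordinates $(s,-t)$, these are horizontal sums, and vertical sums with lines. So Lemma 1 computes the function in $O(|u|\log B)$ operations.

A shear changes a slope $-\omega$ into $-\omega/(1+\gamma_v\omega)$. The function is therefore convex, nonincreasing and eventually zero, and so it is a sum of $O(|u|)$ hinges. We add these to $Z_{\pi(u)}$ and remove the subtree.

The leaves of the remaining tree are disjoint groups with more than $B$ features each. So there are fewer than $n/B$ paths, and fewer than $n/B$ nodes with light children. Let the size of a node be one plus its number of hinges. Make a separate block of each node that has a light child or size above $B$. Cut the remaining stretches greedily into blocks of size at most $2B$, where all but the last block of a stretch have size at least $B$.

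This gives $O(n/B)$ blocks and $O((n/B)\log n)$ queries. By Lemmas 3 and 5, the expected cost is
$$O\big(n\log B+(n/B)\log^5n\big)=O(n\log\log n).$$
Finally, Lemma 1 traces the solution back into the removed subtrees in $O(n\log B)$ operations. ∎

### 4.3 The generalized Jacobian for arbitrary families

Let $t$ solve (6), and define $S_>(a)=\{i:\alpha_i>t_i\}$ and $S_\ge(a)=\{i:\alpha_i\ge t_i\}$. Call a set $S$ *dominating* if every index outside $S$ shares a group with an index in $S$. For $\theta\in\{-1,0,1\}^n$ with support $S$, let $P_S$ be the matrix $(Q_{SS})^{-1}$ padded with zeros, and put
$$J_\theta=\mathrm{Diag}(\theta)\,P_S\,\mathrm{Diag}(\theta).$$

**Theorem 4.** *Let $\mathcal G$ be arbitrary and $a\in\mathbb R^n$.*

1. *We have*
$$\partial_B\mathrm{Prox}_p(a)=\{J_\theta:\ \theta\circ a\ge0,\ \ S_>(a)\subseteq\mathrm{supp}\,\theta\subseteq S_\ge(a),\ \ \mathrm{supp}\,\theta\text{ is dominating}\}.$$
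*The support $S_\ge(a)$ is always admissible, and $0\preceq J_\theta\preceq I$.*
2. *For all $a'$ near $a$ and all $J\in\partial_B\mathrm{Prox}_p(a')$, the mapping $\mathrm{Prox}_p$ agrees with $J$ on $[a,a']$. In particular, it is strongly semismooth with zero remainder.*
3. *If $\mathcal G$ is $\gamma$-acyclic, each product $J_\theta d$ can be computed in $O(n)$ operations.*

*Proof.* Let $\mathcal C_\theta$ be the set of $a$ for which some $x\ge0$ supported in $S$ satisfies
$$\theta_ia_i=(Qx)_i\quad(i\in S),\qquad|a_i|\le(Qx)_i\quad(i\notin S).\tag{11}$$
The equations force $x=P_S(\theta\circ a)$, so $\mathcal C_\theta$ is a polyhedral cone. As $Q$ is entrywise nonnegative, (11) gives $\theta_ia_i=|a_i|$ on $S$. Thus $x$ satisfies the KKT conditions in Proposition 2, and $\mathrm{Prox}_p(a)=J_\theta a$ on $\mathcal C_\theta$.

For any $a$, the KKT solution has support $S_>(a)$ and satisfies $(Qx)_i=w_i\max\{\alpha_i,t_i\}$. Hence
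$$a\in\mathcal C_\theta\iff\theta\circ a\ge0\ \text{ and }\ S_>(a)\subseteq S\subseteq S_\ge(a).\tag{12}$$

If $S$ is dominating, then $\mathcal C_\theta$ has nonempty interior: taking $x_S>0$ and $a_i=0$ outside $S$ makes all its inequalities strict. Also, $S_\ge(a)$ is dominating. Indeed, $i\notin S_\ge(a)$ implies $t_i>0$, so $i$ shares a group with an index in $S_>(a)$. Thus the finitely many cones with dominating support cover $\mathbb R^n$.

Each of these cones is the closure of its interior. So $a\in\mathcal C_\theta$ implies $J_\theta\in\partial_B\mathrm{Prox}_p(a)$. Conversely, suppose that $\mathrm{Prox}_p$ is differentiable at a point $a'$ of such a cone. Its derivative agrees with $J_\theta$ on $\mathcal C_\theta-a'$, which spans $\mathbb R^n$, so it equals $J_\theta$. As the cones are closed and finite in number, every limit of derivatives at $a$ is a $J_\theta$ with dominating support and $a\in\mathcal C_\theta$. Together with (12) and $Q\succeq I$, this proves (1).

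For $a'$ near $a$, every cone containing $a'$ also contains $a$, and hence the segment $[a,a']$. This proves (2).

For (3), replace the first equation of (6) by $z_i=w_i\theta_id_i-w_i^2t_i$ for $i\in S$, and by $z_i=0$ otherwise. The new system has the unique solution $z=w\circ P_S(\theta\circ d)$. In the reduction of Section 4.1, all curves are now lines, so each step costs $O(1)$. ∎

**Remark 3.** For a single group and $a\ne0$, the set $S_>(a)$ is nonempty and $a_i\neq0$ on $S_\ge(a)$. Theorem 4 then shows that the HS-Jacobian of [13, Theorem 3] equals the B-subdifferential. The two differ at $a=0$. There, the element selected in [13] is the zero matrix, whereas every matrix in the convex hull of $\partial_B\mathrm{Prox}_p(0)$ has positive trace.

## 5 Conclusion

We have extended the proximal mapping and Jacobian results behind PPDNA beyond disjoint groups. The $O(n\log n)$ bound for partitions holds for all $\gamma$-acyclic families, and it improves to $O(n\log\log n)$ in expectation for all hierarchies. The Jacobian formula and the convergence guarantees need no assumption on the overlaps. Our bounds are operation counts, and we have not tested the algorithms numerically. We leave open whether linear time is possible for every hierarchy.

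## Appendices

### A Proof of Lemma 1

We store the listed points of a curve in order in an AVL tree, and keep the two ray directions separately. Each tree node carries a *tag*: an affine map and a reversal bit that are still to be applied to its subtree. A tag is passed to the children, in $O(1)$ operations, whenever the node is visited. Thus an affine map of a whole list costs $O(1)$, while a search, split or join costs $O(\log(2+\text{size}))$. In particular, the maps $\pm(\eta,\xi)$ cost $O(1)$, and it suffices to treat vertical sums.

**One sum.** Let $\Gamma$ and $\Gamma'$ have $k_1\ge k_2$ listed points. Let the closed interval $E$ be the intersection of their projections to the first axis. If $E$ is a point, the sum is a vertical line.

Otherwise, let $\xi_1<\dots<\xi_r$ be the finite endpoints of $E$ together with the abscissae in $E$ of the listed points of $\Gamma'$. Then $1\le r\le k_2+2$. On each component of $E\setminus\{\xi_1,\dots,\xi_r\}$, the curve $\Gamma'$ is the graph of a nondecreasing affine function. There, the sum is the image of $\Gamma$ under one shear, and we list the sheared points of $\Gamma$.

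Over $\xi_j$, the sum is the sum of two closed intervals, and we list its finite endpoints. These are the one-sided limits of the adjacent parts. A ray of the sum is vertical at a finite end of $E$, and otherwise its slope is the sum of the two slopes. So the sum is a curve.

Over each $\xi_j$, some summand has a listed point. If we list two points there, some summand has a bounded nontrivial vertical section, and hence two listed points. The sum therefore has at most $k_1+k_2$ listed points.

**Its cost.** Read $\Gamma'$ in $O(k_2)$ operations. Split the tree of $\Gamma$ into the $2r+1$ parts lying over, between and beyond the $\xi_j$, always cutting at the middle boundary first. The first and last points of the nonempty parts, together with the rays, give all sections of $\Gamma$ over the $\xi_j$ in one scan. Discard the parts outside $E$, replace those over the $\xi_j$, and tag the others. Then join the parts in the reverse order of the splits.

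Level $i$ of this recursion handles at most $2^i$ trees of total size $O(k_1)$. By concavity, it costs $O(2^i\log(2+k_1/2^i))$. Summing over the levels, which satisfy $2^i=O(k_2)$, gives
$$O\big(k_2\log(2+k_1/k_2)\big)=O\Big(\log\binom{k_1+k_2}{k_2}\Big).$$

**The whole formula.** Replace $k_1$ and $k_2$ by the numbers of input points below the two operands. This can only increase the binomial coefficient. The product of the resulting coefficients over all sums telescopes to at most $k!$. Hence the total cost is $O(k+\log k!)$.

To trace a point back, record all memory writes and undo the sums in reverse order. After a sum is undone, two searches give the sections of its summands over the given abscissa. We then split the ordinate between these two intervals. This adds $O(\log k)$ operations per sum. ∎

### B Proof of Lemma 4

Build a balanced binary tree of intervals on $\{1,\dots,\ell\}$. For an interval $I=[i_0,i_1]$ of this tree and $j\in I$, define
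$$g_{I,j}(s)=\sum_{i=i_0}^j\gamma_i(s+\mu_i+\dots+\mu_{i_1}),\qquad F_I(s)=\max_{j\in I}\{\beta_j+g_{I,j}(s)\}.$$
The required value is $F_{[1,\ell]}(0)$. At $I$, store $\mu(I)=\sum_{i\in I}\mu_i$ and the affine function $g_I=g_{I,i_1}$. If $I$ has first child $I'$ and second child $I''$, and $s'=s+\mu(I'')$, then
$$g_I(s)=g_{I'}(s')+g_{I''}(s),\qquad F_I(s)=\max\{F_{I'}(s'),\ g_{I'}(s')+F_{I''}(s)\}.$$

All slopes of the first term in the maximum are at most $\sum_{i\in I'}\gamma_i$, and all slopes of the second are larger. If both terms are finite, they therefore cross at exactly one point $s_I$, which we store. Otherwise, we record which terms are identically $-\infty$. One descent then evaluates $F_I(s)$ and finds a maximizer in $O(\log(\ell+1))$ operations.

Suppose that the data below $I$ are up to date. Evaluating the two terms at any number tells us how that number compares with $s_I$. We can thus carry out the descents in $I'$ and $I''$ at the unknown argument $s_I$, using $O(\log(\ell+1))$ evaluations. They give two affine pieces that are active at $s_I$ and have different slopes, and $s_I$ is their intersection.

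So one interval is updated in $O(\log^2(\ell+1))$ operations. A change of one entry affects only the $O(\log(\ell+1))$ intervals containing it. Initially every $F_I$ is identically $-\infty$, so the setup costs $O(\ell)$. ∎
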